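\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{\textbf{AOA-based Localization under General Geometry and Unknown Symmetric Noise: Asymptotic Efficiency and Its Exceptional Set}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider locating a source from $n$ angle of arrival (AOA) measurements. A linear-time estimator is known to be asymptotically efficient when the noise is Gaussian and the sensors are bounded, separated from the source, and distributed according to a non-collinear limit law. We remove these conditions on the deployment in the plane, and keep only a bound on the sensor heights in space. The noises are independent, and each type of angle may have any unknown symmetric noise density with finite Fisher information and positive mean cosine. First, we identify an eigenvalue $s_n$, computed from the sensor positions, such that consistent localization on average over a ball is possible if and only if $s_n\to\infty$. Then we construct a two-step estimator of complexity $O(n)$. Its law is within any fixed tolerance of the Gaussian law with the Cram\'er--Rao covariance of the true noise, at all source positions in the ball outside a set of volume $O(1/\log s_n)$. This order is optimal: on a square grid, every estimator has an exceptional set that large. At a source that stays horizontally separated from the sensors, the estimator is asymptotically efficient whenever the Cram\'er--Rao bound tends to zero. Inside a random planar sensor field with a positive continuous density, it converges at the rate $1/\sqrt{n\log n}$.
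\end{abstract}

\section{Introduction}
Locating an emitter from measurements taken at known positions is a basic task in radar, sonar and wireless networks. In AOA-based localization, each sensor reports a noisy direction. The likelihood is not concave in the source position, so one looks for estimators that attain the Cram\'er--Rao lower bound (CRLB) without a global search.

Most such estimators start from the pseudolinear equations \cite{LG}, whose least squares solution is biased. Two families of remedies exist. Instrumental variable methods replace the noisy regressors by predicted bearings \cite{CR,Dog}. Bias reduction methods correct or constrain the normal equations, and are usually analyzed for small noise \cite{WH,SHW}. The strongest large-sample guarantee that we know for a linear-time method is due to Hu, Zeng, Xue, Fang and Mu \cite{Hu}. They show that bias eliminated least squares, followed by one Gauss--Newton iteration, is consistent and asymptotically efficient in two and three dimensions.

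That theorem requires Gaussian noise. It also requires that the sensors stay in a bounded set away from the source, and that their empirical distribution converge to a law not carried by a line. The Fisher information then grows like $n$ in every direction. This excludes linear arrays, shrinking apertures, strongly unbalanced sites and receding platforms. It also excludes a source inside a dense sensor field, where the information per sensor diverges. General results on nonlinear least squares allow other growth rates \cite{Wu}, and efficiency results are available for bearings-only tracking \cite{GL}, but these concern global optimizers under their own regularity conditions. For random sensors, Huang \textit{et al.} \cite{Huang} study the CRLB after deleting a disc around the source, and their formulas contain the logarithm of its radius.

This paper treats all planar deployments, and all spatial deployments of bounded height, under unknown symmetric noise with finite Fisher information and positive mean cosine. It makes three contributions.
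\begin{enumerate}
\item[(i)] We give a verifiable condition, $s_n\to\infty$, that is necessary and sufficient for consistent localization on average over the source position. For bounded deployments it reads $\sum_i\|p_i-\bar p\|^2\to\infty$, where $\bar p$ is the mean of the sensor positions $p_i$.
\item[(ii)] We give one $O(n)$ estimator that attains the CRLB of the true noise law, in distribution and up to any fixed tolerance, outside a subset of volume $O(1/\log s_n)$ of any given ball. At sources horizontally separated from the sensors, it is asymptotically efficient as soon as the CRLB tends to zero. The latter statement covers the setting of \cite{Hu}, read as in Section \ref{sec:form}.
\item[(iii)] We prove that no estimator, even one that knows the noise law, improves the order $1/\log s_n$ for all deployments.
\end{enumerate}

The first step of the estimator is two-stage least squares \cite{Bas}, with weighted sensor coordinates as instruments, run at three length scales. It needs no noise variance and reaches the order of the CRLB in every direction, even if the Fisher matrix is badly conditioned. The second step is a scoring update with an estimated score. Its ingredients are classical. Adaptation to an unknown symmetric density goes back to Stone \cite{Stone} and Bickel \cite{Bickel}, and to Manski \cite{Manski} for nonlinear regression. The spline estimate of the score follows Cox \cite{Cox} and Jin \cite{Jin}; see also \cite{CB}. We also use Le Cam's device of rounding a preliminary estimate \cite[Section 5.7]{vdV}. The new parts are the analysis of both steps without a limiting design, the two converses, and a geometric inequality (Lemma \ref{lem:cover}). The inequality says that, for any finite set of sensors, most points that are close to a sensor have a CRLB much smaller than the squared distance to that sensor.

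Section \ref{sec:2d} treats the two-dimensional (2-D) problem and Section \ref{sec:3d} the 3-D problem. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The closed ball of radius $R$ about the origin is $B_R$, and $\vol$ is Lebesgue measure. The product $u\wedge v$ is the determinant in $\R^2$ and the cross product in $\R^3$. The law of the data when the source is $p$ is $\PP_p$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $R$ and the noise laws. We write $x\asymp y$ for $cy\le x\le Cy$.

\section{2-D scenario}\label{sec:2d}
\subsection{Problem formulation}\label{sec:form}
The sensors $p_1,\dots,p_n\in\R^2$ are known. They may coincide, and the whole deployment may change with $n$. The source $p^o$ lies in $B_R$, where $R$ is arbitrary and is not used by our estimator. Put $r_i(p)=\|p_i-p\|$ and $r(p)=\min_ir_i(p)$. Let $f_i^a(p)$ be the polar angle of $p_i-p$. We observe
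\begin{equation}\label{eq:model}
a_i=f_i^a(p^o)+\varepsilon_i^a \pmod{2\pi},\qquad i=1,\dots,n.
\end{equation}

\begin{assum}\label{as:noise}
The noises $\varepsilon_i^a$ are i.i.d.\ with an even, absolutely continuous density $\varphi_a$ that does not depend on $n$. With $\psi_a=-\varphi_a'/\varphi_a$,
\[
\cI_a:=\E\psi_a(\varepsilon_1^a)^2<\infty,\qquad \kappa_a:=\E\cos\varepsilon_1^a>0 .
\]
\end{assum}

The density is unknown. Examples are the wrapped Gaussian, Laplace and Cauchy laws, the von Mises laws, and their mixtures with uniformly distributed outliers. Since $\kappa_a=\E[\psi_a(\varepsilon_1^a)\sin\varepsilon_1^a]$, we have $\cI_a>0$.

In the \emph{unwrapped variant}, the noises and the observations are real numbers. The $f_i^a$ are then known real branches of the polar angle, continuous on a fixed ball around $p^o$. This is how we read the model of \cite{Hu}, in which $\cI_a=\sigma_a^{-2}$. That paper writes $\arctan$, but its identities \cite[Lemma B1]{Hu} are those of the four-quadrant angle, and its proofs use continuity on disjoint compact sets of sources and sensors. Our results concern \eqref{eq:model} unless the variant is mentioned.

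The Fisher information matrix for known noise density is
\[
F_n(p)=\cI_a\sum_{i=1}^n\nabla f_i^a(p)\nabla f_i^a(p)^T .
\]

\begin{defn}\label{def:gap}
The efficiency gap of an estimator $\widehat p$ at $p$ is
\[
D_n(p;\widehat p)=\sup_{K}\big|\PP_p(\widehat p\in K)-\cN\big(p,F_n(p)^{-1}\big)(K)\big|,
\]
where $K$ ranges over the convex Borel sets. We put $D_n=1$ if $F_n(p)$ is undefined or singular.
\end{defn}

Weak convergence to a nondegenerate Gaussian law is uniform over convex sets \cite{Rao}. Hence $D_n(p^o;\widehat p)\to0$ is equivalent to $F_n(p^o)^{1/2}(\widehat p-p^o)\to\cN(0,I)$ in distribution. We call this asymptotic efficiency. It is the property proved in \cite{Hu}.

\subsection{Asymptotic localizability}
The definition of localizability in \cite{Hu} presupposes a limit of the normalized least squares criterion. We use one that applies to every sequence of deployments.

\begin{defn}\label{def:loc}
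The source is asymptotically localizable on $B_R$ if there are estimators $\widehat p_n$, which may depend on the noise law, such that $\int_{B_R}\PP_p(\|\widehat p_n-p\|>\eta)\,dp\to0$ for every $\eta>0$.
\end{defn}

The \emph{spread} $s_n$ of the deployment is the second largest eigenvalue of
\begin{equation}\label{eq:H}
H_n=\sum_{i=1}^nh_iP_iP_i^T,\qquad P_i=\begin{bmatrix}1\\p_i\end{bmatrix},\qquad h_i=(1+\|p_i\|)^{-4}.
\end{equation}
It does not involve the source, and $s_n\le\tr H_n\le n$.

\begin{thm}\label{thm:loc}
Under Assumption \ref{as:noise}, the source is asymptotically localizable on $B_R$ if and only if $s_n\to\infty$. If all sensors lie in $B_R$, then $s_n\asymp\sum_i\|p_i-\bar p\|^2$.
\end{thm}

\subsection{Asymptotically efficient two-step estimator}
\subsubsection{The framework of the two-step estimator}
The eigenvalues of $F_n=F_n(p^o)$ may grow at very different rates, so $\sqrt n$-consistency is no longer the right target for an initial estimator. The two steps become:

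\textbf{Step 1.} Find $\widetilde p_n$ with $F_n^{1/2}(\widetilde p_n-p^o)=O_p(1)$.

\textbf{Step 2.} Estimate $\psi_a$ from the residuals at $\widetilde p_n$ and make one scoring update.

\noindent To say when these steps succeed, put $\rho_n=(1+s_n)^{-1/4}$. For $0\le\rho\le1$ and $\delta\in\R^2$, define
\begin{equation}\label{eq:norms}
|\delta|_\rho=\frac{\|\delta\|}{\rho+r(p^o)},\qquad
N_\rho(\delta)^2=\sum_{i=1}^n\frac{\big((p_i-p^o)\wedge\delta\big)^2}{(\rho+r_i(p^o))^4}.
\end{equation}
Both quantities decrease with $\rho$, and $\cI_aN_0(\delta)^2=\delta^TF_n\delta$.

\begin{defn}\label{def:reg}
A sequence of deployments and sources $p^o\in B_R$ is regular if $r(p^o)>0$ and
\begin{equation}\label{eq:reg}
\sup_{\delta\ne0}\frac{|\delta|_{\rho_n}}{N_1(\delta)}\to0,\qquad
\sup_{\delta\ne0}\frac{|\delta|_0}{N_{\rho_n}(\delta)}\to0 .
\end{equation}
\end{defn}

The source may vary along the sequence, and the sample sizes need not be consecutive. Regularity is a tool in the proofs and is not a hypothesis of the theorems.

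\subsubsection{Initial estimator}
Let $Y_i=[\cos a_i,\sin a_i]^T$. Its mean is $\kappa_a(p_i-p^o)/r_i(p^o)$. Thus the pseudolinear residual $Y_i\wedge(p_i-p)$ has mean zero at $p=p^o$. At $p=p^o+\delta$, its mean is a negative multiple of $(p_i-p^o)\wedge\delta$, which is an affine function of $p_i$. The sensor coordinates therefore supply an instrument with the correct sign at every sensor, whatever $p^o$ and $\delta$ are.

Given a point $q$ and a scale $\rho\ge0$, define $\mathrm{IV}(q,\rho)$ as follows. Let $\tau$ be the largest integer power of $2$ not exceeding $(\rho+r(q))/8$. Round $q$ to a nearest point $\bar q$ of $\tau\mathbb Z^2$, and put
\[
w_i=\frac1{\rho+\|p_i-\bar q\|}.
\]
Let $Z$ be the matrix with rows $w_i^2[1,p_i^T]$, and let $\Pi=Z(Z^TZ)^+Z^T$ be the orthogonal projection onto its column space. Let $V(p)$ have entries $w_i\,Y_i\wedge(p_i-p)$. Then
\begin{equation}\label{eq:iv}
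\mathrm{IV}(q,\rho)=\arg\min_p\|\Pi V(p)\|^2 .
\end{equation}
This is a linear least squares problem. The initial estimator consists of three passes:
\begin{equation}\label{eq:passes}
q_1=\mathrm{IV}(0,1),\qquad q_2=\mathrm{IV}(q_1,\rho_n),\qquad \widetilde p_n=\mathrm{IV}(q_2,0).
\end{equation}
Here and in Step 2, an update that is undefined or not unique returns its input.

\begin{prop}\label{prop:init}
Under Assumption \ref{as:noise}, $F_n^{1/2}(\widetilde p_n-p^o)=O_p(1)$ along every regular sequence.
\end{prop}

\subsubsection{Scoring refinement}
Let $M(q)=\sum_i\nabla f_i^a(q)\nabla f_i^a(q)^T$. The resolution of the score estimate is set by the geometry:
\begin{equation}\label{eq:gamma}
\gamma(q)^2=\frac{\tr M(q)^{-1}}{r(q)^2},\qquad k=\big\lceil\gamma(\widetilde p_n)^{-1/10}\big\rceil .
\end{equation}
Let $\mathsf B$ be the cubic B-spline with knots $0,1,2,3,4$. It is nonnegative and $C^2$, and its integer translates sum to one. Let $\chi(x)$ be the vector of the odd functions
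\[
\chi_l(x)=\operatorname{sign}(x)\,\mathsf B(k|x|-l),\qquad l=0,1,\dots,\quad (l+4)/k\le\pi,
\]
defined on $[-\pi,\pi]$ and extended periodically. In the unwrapped variant, use these functions on $\R$, with the range $(l+4)/k\le k$. In both cases $\chi$ has at most $k^2$ entries, and at most four are nonzero at any point.

From the residuals $\widehat\varepsilon_i^a=a_i-f_i^a(\widetilde p_n)$, compute
\begin{equation}\label{eq:score}
\begin{gathered}
\widehat\Gamma=\frac1n\sum_i\chi(\widehat\varepsilon_i^a)\chi(\widehat\varepsilon_i^a)^T,\qquad
\widehat g=\frac1n\sum_i\chi'(\widehat\varepsilon_i^a),\qquad
\widehat\beta=(\widehat\Gamma+k^{-2}I)^{-1}\widehat g,\\
\widehat\psi_a=\widehat\beta^T\chi,\qquad \widehat\cI_a=\widehat\beta^T\widehat g .
\end{gathered}
\end{equation}
The two-step estimator is
\begin{equation}\label{eq:update}
\widehat p_n^{\rm TS}=\widetilde p_n+\big(\widehat\cI_aM(\widetilde p_n)\big)^{-1}\sum_i\nabla f_i^a(\widetilde p_n)\,\widehat\psi_a(\widehat\varepsilon_i^a).
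\end{equation}

\begin{prop}\label{prop:step}
Let $S_n=\sum_i\nabla f_i^a(p^o)\psi_a(\varepsilon_i^a)$ be the score at $p^o$. Under Assumption \ref{as:noise}, along every regular sequence,
\[
F_n^{1/2}(\widehat p_n^{\rm TS}-p^o)=F_n^{-1/2}S_n+o_p(1)\to\cN(0,I)\quad\text{in distribution.}
\]
\end{prop}

\begin{algorithm}[ht]
\caption{Two-step estimator for unknown noise (2-D scenario)}\label{alg}
\begin{algorithmic}[1]
\Require Sensor positions $p_i$ and measurements $a_i$, $i=1,\dots,n$.
\State Compute $s_n$ from \eqref{eq:H} and set $\rho_n=(1+s_n)^{-1/4}$;
\State Run the three passes \eqref{eq:passes};
\State Compute $k$ from \eqref{eq:gamma} and estimate the score by \eqref{eq:score};
\Ensure The update \eqref{eq:update}.
\end{algorithmic}
\end{algorithm}

We count arithmetic, rounding and elementary functions at unit cost. Each pass needs only $Z^TZ$ and the coefficients of $Z^TV(p)$, so it costs $O(n)$. The sums in \eqref{eq:score} and \eqref{eq:update} cost $O(n)$ because $\chi(x)$ is sparse. Since $\|\nabla f_i^a(q)\|\le1/r(q)$, we have $\gamma(q)^2\ge1/n$. Solving for $\widehat\beta$ therefore costs $O(k^6)=O(n^{3/10})$. Algorithm \ref{alg} has complexity $O(n)$ on every input.

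\subsubsection{Efficiency and the exceptional set}
In a dense deployment, every source is close to some sensor. The second condition in \eqref{eq:reg} asks that the estimation error be smaller still. The next lemma shows that this holds at most points, however the sensors are arranged. We include dimension three for later use.

\begin{lem}\label{lem:cover}
Let $b\in\{2,3\}$, $x_1,\dots,x_n\in\R^b$, $0<\rho\le1/2$ and $L\ge1$. Put $d(x)=\min_i\|x_i-x\|$. Let $E$ be the set of $x\in B_R$ such that $0<d(x)\le\rho$ and
\[
d(x)^2\min_{\|\omega\|=1}\sum_{i=1}^n\frac{\|(x_i-x)\wedge\omega\|^2}{(\rho+\|x_i-x\|)^4}\le L .
\]
Then $\vol(E)\le CL/\log(1/\rho)$, where $C$ depends only on $R$.
\end{lem}

We can now state the main result.

\begin{thm}\label{thm:main}
Let Assumption \ref{as:noise} hold.
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is a constant $C$, depending only on $\eta$, $R$ and the noise law, such that for every $n$ and every deployment,
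\[
\vol\big\{p\in B_R:\ D_n(p;\widehat p_n^{\rm TS})>\eta\big\}\le\frac{C}{\log(2+s_n)} .
\]
\item[(ii)] Suppose that $r(p^o)$ is bounded away from zero and $F_n(p^o)^{-1}\to0$. Then $\widehat p_n^{\rm TS}$ is consistent and asymptotically efficient at $p^o$. This part also holds in the unwrapped variant.
\end{enumerate}
\end{thm}

By Theorem \ref{thm:loc} and part (i), whenever the source is asymptotically localizable at all, the efficiency gap of Algorithm \ref{alg} tends to zero in measure on $B_R$. In the setting of \cite{Hu}, the source is separated from the sensors and $F_n/n$ has a nonsingular limit. Part (ii) then gives the same limit law as in \cite{Hu}, at the same order of cost, without using the knowledge that the noise is Gaussian.

The exceptional set in part (i) is unavoidable.

\begin{thm}\label{thm:sharp}
Let Assumption \ref{as:noise} hold and $R\ge3$. For a perfect square $n$, place the sensors at $(j/\sqrt n,l/\sqrt n)$, $1\le j,l\le\sqrt n$, so that $s_n\asymp n$. There is $c>0$ such that, for all large $n$ and every estimator $\widehat p$, possibly depending on the noise law,
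\[
\vol\big\{p\in B_R:\ D_n(p;\widehat p)>1/10\big\}\ge\frac{c}{\log n}.
\]
\end{thm}

\section{3-D scenario}\label{sec:3d}
\subsection{Problem formulation}
Now $p_i=[x_i,y_i,z_i]^T$ and $p=[x,y,z]^T$. For $b\in\{2,3\}$, let $v^{(b)}$ consist of the first $b$ coordinates of $v$, and put
\[
d_{bi}(p)=\|(p_i-p)^{(b)}\|,\qquad d_b(p)=\min_id_{bi}(p).
\]
We write $r(p)=d_2(p)$ for the smallest horizontal distance. The azimuth $f_i^a(p)$ is the polar angle of $(p_i-p)^{(2)}$. Besides \eqref{eq:model}, we observe the elevations
\[
e_i=f_i^e(p^o)+\varepsilon_i^e\pmod{2\pi},\qquad f_i^e(p)=\arctan\frac{z_i-z}{d_{2i}(p)} .
\]
In the unwrapped variant the $e_i$ are real.

\begin{assum}\label{as:3d}
(i) The elevation noises are independent of the azimuth noises. They satisfy Assumption \ref{as:noise} with their own unknown density, and we denote the corresponding quantities by $\psi_e,\cI_e,\kappa_e$. (ii) The sensor heights satisfy $|z_i|\le R$.
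\end{assum}

The horizontal positions of the sensors remain arbitrary. Put $M_a=\sum_i\nabla f_i^a(\nabla f_i^a)^T$ and $M_e=\sum_i\nabla f_i^e(\nabla f_i^e)^T$. Then $F_n=\cI_aM_a+\cI_eM_e$, and we let $M=M_a+M_e$. The score $S_n$ gains the terms $\nabla f_i^e(p^o)\psi_e(\varepsilon_i^e)$. Definitions \ref{def:gap} and \ref{def:loc} and the definition of $s_n$ are unchanged.

\subsection{Asymptotically efficient two-step estimator}
\subsubsection{Initial estimator}
The initial estimator of \cite{Hu} finds the horizontal position from the azimuths alone. This is impossible for a vertical mast, so we use both angles together. The unit vector formed from $(a_i,e_i)$ has a mean that points in the wrong direction, because only its horizontal part is multiplied by $\kappa_a$. We correct this with an estimate of $\kappa_a$ that needs no estimate of the source.

For $n\ge2$, map sensor $i$ to $\zeta_i=p_i^{(2)}/(1+\|p_i^{(2)}\|)$. Partition $[-1,1]^2$ into $\lfloor\sqrt{n/2}\rfloor^2$ equal squares. In each square, form as many disjoint pairs of sensors as possible, in the order of their indices. Let $\widehat\kappa$ be the square root of the positive part of the average of $\cos(a_i-a_j)$ over all pairs.

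\begin{lem}\label{lem:kappa}
Under Assumption \ref{as:noise}, $\widehat\kappa-\kappa_a=O_p(n^{-1/2})$, provided that $p^o\in B_R$, $r(p^o)>0$ and
\begin{equation}\label{eq:pair}
\sum_{i=1}^n\min\Big\{1,\frac1{n\,d_{2i}(p^o)^2}\Big\}=O(\sqrt n).
\end{equation}
\end{lem}

Define
\[
Y_{2i}=[\cos a_i,\ \sin a_i]^T,\qquad
Y_{3i}=[\cos e_i\cos a_i,\ \cos e_i\sin a_i,\ \widehat\kappa\sin e_i]^T .
\]
Given $(q,\rho)$, repeat the planar construction for each $b\in\{2,3\}$. Let $\tau_b$ be the largest integer power of $2$ not exceeding $(\rho+d_b(q))/8$. Round $q^{(b)}$ to $\bar q_b\in\tau_b\mathbb Z^b$, and put $w_{bi}=(\rho+\|p_i^{(b)}-\bar q_b\|)^{-1}$. Let $\Pi_b$ project onto the column space of the matrix with rows $w_{bi}^2[1,(p_i^{(b)})^T]$. Let $V_b(p)$ have rows $w_{bi}Y_{bi}\wedge(p_i-p)^{(b)}$. Then $\widetilde p_n$ is given by \eqref{eq:passes}, with
\[
\mathrm{IV}(q,\rho)=\arg\min_p\sum_b\|\Pi_bV_b(p)\|^2 .
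\]

\subsubsection{Scoring refinement and guarantees}
In \eqref{eq:gamma}, use
\[
\gamma(q)^2=\sum_b d_b(q)^{-2}\sum_{j\le b}[M(q)^{-1}]_{jj},
\]
which is again at least $1/n$. Apply \eqref{eq:score} separately to the azimuth and elevation residuals, and set
\[
\widehat p_n^{\rm TS}=\widetilde p_n+\big(\widehat\cI_aM_a+\widehat\cI_eM_e\big)^{-1}\sum_i\big(\nabla f_i^a\,\widehat\psi_a(\widehat\varepsilon_i^a)+\nabla f_i^e\,\widehat\psi_e(\widehat\varepsilon_i^e)\big).
\]
All gradients are evaluated at $\widetilde p_n$. The total cost, including the pairing, is $O(n)$.

A sequence is now called regular if it satisfies \eqref{eq:pair} and Definition \ref{def:reg}, with \eqref{eq:norms} replaced by
\begin{equation}\label{eq:norms3}
|\delta|_\rho=\max_b\frac{\|\delta^{(b)}\|}{\rho+d_b(p^o)},\qquad
N_\rho(\delta)^2=\sum_b\sum_{i=1}^n\frac{\|(p_i-p^o)^{(b)}\wedge\delta^{(b)}\|^2}{(\rho+d_{bi}(p^o))^4}.
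\end{equation}

\begin{thm}\label{thm:3d}
Under Assumptions \ref{as:noise} and \ref{as:3d}, Theorems \ref{thm:loc}--\ref{thm:sharp} and Propositions \ref{prop:init}--\ref{prop:step} hold in the 3-D scenario. In Theorem \ref{thm:main}(ii), $r(p^o)$ is the horizontal distance. In Theorem \ref{thm:sharp}, the grid lies in the plane $z=0$.
\end{thm}

\section{Examples}\label{sec:ex}
None of the following deployments satisfies the assumptions of \cite{Hu}. The noise assumptions above are in force.

\emph{Two unbalanced sites.} Take $l_n\le n/2$ measurements at one fixed site and the rest at another. Then $s_n\asymp l_n$. Suppose that $l_n\to\infty$, however slowly. By Theorem \ref{thm:main}(ii), the estimator is asymptotically efficient at every source off the line through the sites and, in 3-D, not vertically aligned with a site. One site may be directly above the other.

\emph{A shrinking aperture.} For $n$ equally spaced sensors on a segment of length $t_n$ in $B_R$, we have $s_n\asymp nt_n^2$. The source is asymptotically localizable exactly when $\sqrt n\,t_n\to\infty$.

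\emph{A receding platform.} Let $p_i=[i^\alpha,0]^T$ with $\alpha>0$. Then $s_n$ is the minimum, over unit vectors $(c_0,c_1)$, of $\sum_{i\le n}(c_0+c_1i^\alpha)^2(1+i^\alpha)^{-4}$. By monotonicity and compactness, it diverges if and only if each of these series does. The source is therefore asymptotically localizable exactly when $\alpha\le1/4$.

\emph{A source inside a random field.} Here the estimator is faster than $1/\sqrt n$.

\begin{cor}\label{cor:field}
In the 2-D scenario, let Assumption \ref{as:noise} hold. Draw the sensors i.i.d., independently of the noise, from a bounded, compactly supported density $\mu$. At every $p^o$ where $\mu$ is continuous and positive,
\[
\sqrt{n\log n}\,(\widehat p_n^{\rm TS}-p^o)\to\cN\Big(0,\frac{2}{\pi\mu(p^o)\cI_a}\,I\Big)\quad\text{in distribution,}
\]
and the limiting covariance is the limit in probability of $(n\log n)F_n^{-1}$.
\end{cor}

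\section{Conclusion}\label{sec:con}
For planar deployments, and spatial deployments of bounded height, the spread $s_n$ decides whether a source can be localized from AOA measurements on average over its position. When it can, one linear-time estimator attains the CRLB outside a set of volume $O(1/\log s_n)$, for every noise law satisfying our symmetry, information and mean cosine conditions. No estimator achieves a smaller order for all deployments. These results concern convergence in distribution. We have not optimized the constants or the exponent in \eqref{eq:gamma}, and we make no claim about mean squared error or small samples.

\appendix
\section*{Appendix A: Proofs of results}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
We treat the dimensions $m=2$ and $m=3$ together, which also proves Theorem \ref{thm:3d}. The index $b$ runs over $\{2,\dots,m\}$. For $m=2$, the notation of Section \ref{sec:3d} reduces to that of Section \ref{sec:2d} once the elevations are omitted. We abbreviate $p=p^o$ and $d_{bi}=d_{bi}(p)$.

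The vectors $d_{2i}\nabla f_i^a$ and $d_{3i}\nabla f_i^e$ are orthonormal and perpendicular to $p_i-p$. So the term of $N_0(\delta)^2$ with $b=2$ is $(\delta^T\nabla f_i^a)^2$, and the term with $b=3$ is $(d_{2i}/d_{3i})^2(\delta^T\nabla f_i^a)^2+(\delta^T\nabla f_i^e)^2$. Consequently
\begin{equation}\label{eq:equiv}
N_0(\delta)^2\asymp\delta^TM(p)\delta\asymp\delta^TF_n(p)\delta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:loc}}
\emph{Sufficiency.} We use Theorem \ref{thm:main}(i), whose proof does not depend on the present theorem. Let $s_n\to\infty$. By Lemma \ref{lem:spread}(ii), \eqref{eq:equiv} and $N_0\ge N_1$, we have $\tr F_n(p)^{-1}\le Cs_n^{-3/4}$ outside a set whose volume tends to zero. Since balls are convex,
\[
\PP_p(\|\widehat p_n^{\rm TS}-p\|>\eta)\le D_n(p;\widehat p_n^{\rm TS})+\eta^{-2}\tr F_n(p)^{-1}.
\]
The right side tends to zero in measure. The left side is bounded, so its integral tends to zero.

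\emph{Necessity.} Pass to a subsequence on which $s_n$ is bounded. Constants may depend on this subsequence. Let $v_n=(\alpha_n,u_n)\in\R\times\R^m$ be a unit eigenvector of $H_n$ for the largest eigenvalue. We may assume that $v_n\to(\alpha,u)$. The other eigenvalues sum to
\begin{equation}\label{eq:rest}
\sum_ih_i\dist(P_i,\R v_n)^2\le ms_n\le C .
\end{equation}

We first find a ball that the sensors avoid. The vector $u-\alpha q$ vanishes for at most one $q$. Choose a closed ball $U_0\subset B_R$ such that it does not vanish on the compact set $U_0^*$, where $U_0^*=U_0$ if $m=2$ and $U_0^*=U_0^{(2)}\times[-R,R]$ if $m=3$. For large $n$, both $\|u_n-\alpha_nq\|$ and $\dist((1,q),\R v_n)$ are at least $c$ on $U_0^*$. By \eqref{eq:rest}, at most $C$ sensors lie in $U_0^*$. Along a further subsequence, their number is constant and their positions converge. Choose a closed ball $U_1$ in the interior of $U_0$ whose horizontal projection avoids the projections of the limits. Then $d_2\ge c$ on $U_1$ for large $n$. Since $\|p_i\|\le d_{2i}(q)+2R$, it follows that
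\begin{equation}\label{eq:far}
d_{bi}(q)\ge c(1+\|p_i\|),\qquad q\in U_1 .
\end{equation}

Let $U$ be concentric with $U_1$ and have half its radius. Put $T_np=p+t(u_n-\alpha_np)$, where $t\in(0,1/2)$ is small and fixed. For $p\in U$, the segment from $p$ to $T_np$ lies in $U_1$ and has length between $ct$ and $Ct$. Let $\omega$ be its unit direction. For $q$ on the segment, the plane spanned by $(1,q)$ and $(0,\omega)$ contains $v_n$. By \eqref{eq:equiv}, \eqref{eq:far}, Lemma \ref{lem:spread}(i) and \eqref{eq:rest},
\[
\omega^TF_n(q)\omega\le C\sum_ih_i\|(p_i-q)\wedge\omega\|^2\le C\sum_ih_i\dist(P_i,\R v_n)^2\le C .
\]
For small $t$, Lemma \ref{lem:tv} bounds the total variation distance between $\PP_p$ and $\PP_{T_np}$ by $1/2$.

Take $\eta=ct/3$, with $c$ from the lower bound on the length. For any estimator, the function $L_n(p)=\PP_p(\|\widehat p_n-p\|>\eta)$ then satisfies $L_n(p)+L_n(T_np)\ge1/2$ on $U$. The affine map $T_n$ has Jacobian $(1-t\alpha_n)^m\ge1/8$. Integrating over $U$ gives $\int_{B_R}L_n\ge\vol(U)/18$ along the subsequence.

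\emph{Bounded deployments.} The second elementary symmetric function of the eigenvalues of $H_n$ is comparable to $\lambda_{\max}(H_n)s_n$, and $\lambda_{\max}(H_n)\asymp n$. By the Cauchy--Binet formula, this function equals $\sum_{i<j}h_ih_jA_{ij}^2$, where $A_{ij}$ is the area of the parallelogram spanned by $P_i$ and $P_j$. Here $h_i\asymp1$ and $A_{ij}\asymp\|p_i-p_j\|$. Finally, $\sum_{i<j}\|p_i-p_j\|^2=n\sum_i\|p_i-\bar p\|^2$. \qed

\subsection{Proof of Proposition \ref{prop:init}}
\emph{One pass with deterministic weights.} Let $\rho\in\{1,\rho_n,0\}$. By \eqref{eq:reg} and monotonicity in $\rho$,
\begin{equation}\label{eq:small}
\sup_{\delta\neq0}|\delta|_\rho/N_\rho(\delta)\to0 .
\end{equation}
Suppose for now that the weights are deterministic and satisfy
\begin{equation}\label{eq:weights}
w_{bi}\asymp(\rho+d_{bi})^{-1}.
\end{equation}
Put $u_{bi}=(p_i-p)^{(b)}/d_{bi}$, $\kappa_2=\kappa_a$, $\kappa_3=\kappa_a\kappa_e$ and $\xi_{bi}=Y_{bi}-\kappa_bu_{bi}$. Row $i$ of $V_b(p+\delta)$ is
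\begin{equation}\label{eq:rows}
-\kappa_bw_{bi}\,u_{bi}\wedge\delta^{(b)}+w_{bi}\,\xi_{bi}\wedge(p_i-p)^{(b)}-w_{bi}\,\xi_{bi}\wedge\delta^{(b)} .
\end{equation}

Let $X_b$ have rows $w_{bi}u_{bi}\wedge\delta^{(b)}$, and let $W_b$ have rows $w_{bi}^2(p_i-p)^{(b)}\wedge\delta^{(b)}$. The columns of $W_b$ lie in the range of $\Pi_b$. Row $i$ of $X_b$ is row $i$ of $W_b$ multiplied by $(w_{bi}d_{bi})^{-1}\ge c$. Hence
\[
\|\Pi_bX_b\|\,\|W_b\|\ge\tr(W_b^TX_b)\ge c\|W_b\|^2 .
\]
By \eqref{eq:weights}, it follows that $\sum_b\|\Pi_bX_b\|^2\ge cN_\rho(\delta)^2$.

If $\widehat\kappa$ is replaced by $\kappa_a$, then for each $b$ the vectors $\xi_{bi}$ are independent and bounded. They are centered, by symmetry and independence of the noises. For any matrix $\Xi$ with independent centered rows $\Xi_i$,
\[
\E\|\Pi_b\Xi\|^2=\sum_i[\Pi_b]_{ii}\,\E\|\Xi_i\|^2\le4\max_i\E\|\Xi_i\|^2 .
\]
Apply this to the rows $w_{bi}\xi_{bi}\wedge(p_i-p)^{(b)}$, which are bounded by $C$, and to the rows $w_{bi}\xi_{bi}$, which are bounded by $C/(\rho+d_b(p))$. The projections of the last two terms of \eqref{eq:rows} thus have norm at most $O_p(1)(1+|\delta|_\rho)$, simultaneously for all $\delta$. Restoring $\widehat\kappa$ adds at most $C\sqrt n\,|\widehat\kappa-\kappa_a|(1+|\delta|_\rho)$, which has the same order by Lemma \ref{lem:kappa}. With \eqref{eq:small}, we obtain
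\[
\Big(\sum_b\|\Pi_bV_b(p+\delta)\|^2\Big)^{1/2}\ge(c-o_p(1))N_\rho(\delta)-O_p(1)\quad\text{for all }\delta .
\]
The left side is $O_p(1)$ at $\delta=0$. With probability tending to one, the quadratic criterion is coercive and has a unique minimizer $q^+$. This minimizer satisfies
\begin{equation}\label{eq:onepass}
N_\rho(q^+-p)=O_p(1).
\end{equation}

\emph{Random weights.} Suppose that the input $q$ satisfies $|q-p|_\rho=o_p(1)$. Put $t_b=\rho+d_b(p)$. On the event $|q-p|_\rho\le1/4$, we have $\rho+d_b(q)\in[3t_b/4,5t_b/4]$. Thus $\tau_b$ has at most two possible values, both in $(3t_b/64,5t_b/32]$, and $\|\bar q_b-p^{(b)}\|\le t_b/2$. So $\bar q_b$ belongs to a deterministic set of bounded cardinality. Every point of that set gives $w_{bi}(\rho+d_{bi})\in[2/3,2]$. A union bound shows that \eqref{eq:onepass} remains true.

\emph{The three passes.} In the first pass $\bar q_b=0$, and \eqref{eq:weights} holds because $\|p\|\le R$. Hence $N_1(q_1-p)=O_p(1)$, and \eqref{eq:reg} gives $|q_1-p|_{\rho_n}=o_p(1)$. The second pass gives $N_{\rho_n}(q_2-p)=O_p(1)$, and so $|q_2-p|_0=o_p(1)$. The third gives $N_0(\widetilde p_n-p)=O_p(1)$. Now apply \eqref{eq:equiv}. \qed

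\subsection{Proof of Proposition \ref{prop:step}}
\emph{Local coordinates.} Write $M=M(p)$ and $\gamma=\gamma(p)$. By the definition of $\gamma$, \eqref{eq:equiv} and \eqref{eq:small},
\[
\gamma\le C\sup_{\delta\ne0}|\delta|_0/N_0(\delta)\to0 .
\]
Put $q_\theta=p+M^{-1/2}\theta$. By Proposition \ref{prop:init}, it suffices to prove the expansion for the update started at $q_\theta$, uniformly over $\|\theta\|\le A$, for each fixed $A\ge1$. Constants in this proof may depend on $A$.

Index all scalar measurements by $j$. Let $\Delta_j(\theta)=f_j(q_\theta)-f_j(p)$, taken continuous with $\Delta_j(0)=0$. Put $G_j(\theta)=\nabla\Delta_j(\theta)$ and $G_j=G_j(0)$, so that $\sum_jG_jG_j^T=I$. Lemma \ref{lem:smooth} and Taylor's formula with integral remainder give, uniformly in $\theta$,
\begin{equation}\label{eq:local}
\begin{gathered}
\max_j\big(\|G_j(\theta)\|+|\Delta_j(\theta)|\big)\le C\gamma,\qquad \sum_j\Delta_j(\theta)^2\le C,\\
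\sum_j\|G_j(\theta)-G_j\|^2+\sum_j\big(\Delta_j(\theta)-G_j^T\theta\big)^2\le C\gamma^2 .
\end{gathered}
\end{equation}
In particular $n^{-1/2}\le C\gamma$ and $M^{-1/2}M(q_\theta)M^{-1/2}=I+O(\gamma)$. Also $d_b(q_\theta)=(1+O(\gamma))d_b(p)$. It follows that $\gamma(q_\theta)^{-1/10}=\gamma^{-1/10}+o(1)$. Hence $k$ has at most two possible values, and we may treat it as deterministic, with
\[
k\to\infty,\qquad k^7\gamma\to0 .
\]

\emph{The score estimate.} Fix one type of angle and drop its label. We have $\|\chi\|\le1$, $\|\chi'\|\le Ck$ and $\|\chi''\|\le Ck^2$. Let $\Gamma=\E\chi(\varepsilon)\chi(\varepsilon)^T$ and $g=\E\chi'(\varepsilon)$. Integration by parts gives $g=\E\chi(\varepsilon)\psi(\varepsilon)$. Therefore $\beta=(\Gamma+k^{-2}I)^{-1}g$ minimizes
\begin{equation}\label{eq:ridge}
\E\big(\beta^T\chi(\varepsilon)-\psi(\varepsilon)\big)^2+k^{-2}\|\beta\|^2 .
\end{equation}
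The odd function $\psi$ can be approximated in $L^2(\varphi)$ by odd continuous functions $\phi$ with compact support in $(-\pi,\pi)\setminus\{0\}$, or in $\R\setminus\{0\}$ in the unwrapped variant. For such a $\phi$, the spline with coefficients $\phi((l+2)/k)$ converges uniformly to $\phi$, and its coefficient vector has squared norm $O(k)$. Thus the minimum of \eqref{eq:ridge} tends to zero. Consequently
\begin{equation}\label{eq:approx}
\beta^T\chi\to\psi\ \text{ in }L^2(\varphi),\qquad \beta^Tg\to\cI .
\end{equation}

The residuals are $\varepsilon_i-\Delta_i(\theta)$. By \eqref{eq:local} and Chebyshev's inequality, uniformly in $\theta$,
\[
\|\widehat\Gamma-\Gamma\|=O_p(k\gamma),\qquad \|\widehat g-g\|=O_p(k^2\gamma).
\]
The ridge term gives $\|\beta\|,\|\widehat\beta\|\le Ck^3$. From the identity
\[
\widehat\beta-\beta=(\widehat\Gamma+k^{-2}I)^{-1}\big(\widehat g-g-(\widehat\Gamma-\Gamma)\beta\big)
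\]
we obtain, uniformly in $\theta$,
\begin{equation}\label{eq:beta}
\|\widehat\beta-\beta\|=O_p(k^6\gamma),\qquad \widehat\beta^Tg=\cI+o_p(1),\qquad \widehat\cI=\cI+o_p(1).
\end{equation}

\emph{Expansion for one spline.} For each $l$, write
\begin{equation}\label{eq:expand}
\sum_iG_i(\theta)\chi_l(\varepsilon_i-\Delta_i(\theta))=\sum_iG_i\chi_l(\varepsilon_i)-g_l\sum_iG_iG_i^T\theta+R_1+R_2+R_3+R_4,
\end{equation}
where
\begin{align*}
R_1&=\sum_i(G_i(\theta)-G_i)\chi_l(\varepsilon_i),\\
R_2&=-\sum_i\big(G_i(\theta)\Delta_i(\theta)-G_iG_i^T\theta\big)\chi_l'(\varepsilon_i),\\
R_3&=-\sum_iG_iG_i^T\theta\,\big(\chi_l'(\varepsilon_i)-g_l\big),
\end{align*}
and $R_4$ is the second-order Taylor remainder. By \eqref{eq:local} and the Cauchy--Schwarz inequality, $\|R_2\|\le Ck\gamma$ and
\[
\|R_4\|\le Ck^2\sum_i\|G_i(\theta)\|\Delta_i(\theta)^2\le Ck^2\gamma .
\]
By independence, $\E\sup_\theta\|R_3\|^2\le Ck^2\sum_i\|G_i\|^4\le Ck^2\gamma^2$.

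The variables $\chi_l(\varepsilon_i)$ are independent and bounded by one. They are centered because $\chi_l$ is odd. Expanding fourth moments and using Lemma \ref{lem:smooth},
\[
\E\|\nabla R_1(\theta)\|^4\le C\Big(\sum_i\|\nabla^2\Delta_i(\theta)\|^2\Big)^2\le C\gamma^4 .
\]
Since $m<4$, Morrey's inequality \cite{EG} bounds the oscillation of a $C^1$ function on a fixed ball by a constant times the $L^4$ norm of its gradient there. As $R_1(0)=0$, we get $\E\sup_\theta\|R_1\|\le C\gamma$. The whole remainder in \eqref{eq:expand} thus has expected supremum at most $Ck^2\gamma$.

\emph{The update.} Multiply \eqref{eq:expand} by $\widehat\beta_l$ and sum over the at most $k^2$ values of $l$. The remainders contribute $O_p(k^7\gamma)=o_p(1)$. Since $\E\|\sum_iG_i\chi(\varepsilon_i)^T\|^2\le m$, \eqref{eq:beta} lets us replace $\widehat\beta$ by $\beta$ in the first term. Next, $\sum_iG_i(\beta^T\chi-\psi)(\varepsilon_i)$ is centered, and its second moment tends to zero by \eqref{eq:approx}. Hence, uniformly in $\theta$,
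\[
\sum_iG_i(\theta)\widehat\psi(\widehat\varepsilon_i)=\sum_iG_i\psi(\varepsilon_i)-\cI\sum_iG_iG_i^T\theta+o_p(1).
\]
Sum over the types of angle, and put $\Omega=M^{-1/2}F_nM^{-1/2}$. Its eigenvalues lie in $[c,C]$, and it is the covariance of $M^{-1/2}S_n$. In the coordinates $\theta$, the updated point is
\[
\theta+(\Omega+o_p(1))^{-1}\big(M^{-1/2}S_n-\Omega\theta+o_p(1)\big)=\Omega^{-1}M^{-1/2}S_n+o_p(1).
\]
Multiplying by the bounded matrix $F_n^{1/2}M^{-1/2}$ gives the stated expansion. The vector $F_n^{-1/2}S_n$ has covariance $I$. It is a weighted sum of independent, centered, square integrable variables with at most two different laws, and its largest weight is $O(\gamma)$. Lindeberg's theorem completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:cover}}
We may assume that $\rho\le1/900$ and that $E$ is not empty.

\emph{Disjoint balls.} For $x\in E$, choose a unit vector $\omega_x$ attaining the minimum. It has a coordinate of modulus at most $1/\sqrt2$. So $E$ is a union of $b$ sets, on each of which the line $\R\omega_x$ makes an angle of at least $\pi/4$ with one fixed coordinate axis. Let $E'$ be one of these sets. Let $\mathcal C$ be the double cone of vectors within angle $\pi/8$ of its axis. Then
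\begin{equation}\label{eq:cone}
\|v\wedge\omega_x\|\ge\|v\|\sin(\pi/8)\ge\|v\|/3,\qquad v\in\mathcal C,\ x\in E' .
\end{equation}
By Vitali's covering lemma \cite{EG}, there are disjoint closed balls $U_j$, with centers $y_j\in E'$ and radii $\delta_j=d(y_j)\le\rho$, whose fivefold enlargements cover $E'$. Each $U_j$ contains one of the points $x_i$, and different balls contain different points. Put $U=\bigcup_jU_j\subset B_{R+1}$. Since $\vol(E')\le5^b\vol(U)$, it suffices to bound $\vol(U)$. We do so by comparing two bounds on
\[
\mathcal E=\iint_{U\times U}\frac{\mathbf 1\{y-x\in\mathcal C,\ \|y-x\|\ge30\rho\}}{\|y-x\|^b}\,dx\,dy .
\]

\emph{Upper bound.} Let $t_{jl}$ be the infimum of $\|y-x\|$ over the pairs $(x,y)\in U_j\times U_l$ counted by the indicator, with $t_{jl}=\infty$ if there are none. Note that $t_{jl}=t_{lj}\ge30\rho$. Take such a pair and a point $x_i\in U_l$. The vector $x_i-y_j$ differs from $y-x$ by at most $3\rho\le\|y-x\|/10$. By \eqref{eq:cone},
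\[
\|(x_i-y_j)\wedge\omega_{y_j}\|\ge\|y-x\|/5,\qquad \rho+\|x_i-y_j\|\le2\|y-x\| .
\]
The inequality that defines $E$, applied at $y_j$, therefore gives
\[
\sum_l(\delta_j/t_{jl})^b\le\sum_l(\delta_j/t_{jl})^2\le400L .
\]
Use the symmetry of $t_{jl}$ and $2\delta_j^b\delta_l^b\le\delta_j^{2b}+\delta_l^{2b}$ to get
\begin{equation}\label{eq:up}
\mathcal E\le C\sum_{j,l}\frac{\delta_j^b\delta_l^b}{t_{jl}^b}\le C\sum_j\delta_j^b\sum_l\frac{\delta_j^b}{t_{jl}^b}\le CL\vol(U).
\end{equation}

\emph{Lower bound.} Put $\epsilon=30\rho$ and $\ell=2R+2$. Let $T\subset\R$ have measure $\alpha$ and lie in an interval of length $\ell$. For $0<h\le\ell$, cover this interval by at most $2\ell/h$ disjoint intervals of length $h$. By the Cauchy--Schwarz inequality, the pairs in $T^2$ at distance at most $h$ have measure at least $\alpha^2h/(2\ell)$. Integrating against $h^{-2}dh$ over $[\epsilon,\ell]$ yields
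\[
\iint_{T^2}\frac{dt\,dt'}{\max(|t-t'|,\epsilon)}\ge\frac{\alpha^2}{2\ell}\log\frac\ell\epsilon .
\]
The pairs with $|t-t'|<\epsilon$ contribute at most $2\alpha$. Hence
\begin{equation}\label{eq:line}
\iint_{T^2}\frac{\mathbf 1\{|t-t'|\ge\epsilon\}}{|t-t'|}\,dt\,dt'\ge c\alpha^2\log(1/\rho)-2\alpha .
\end{equation}
In polar coordinates,
\[
\mathcal E=\int d\omega\int_Udx\int_{|t|\ge\epsilon}\mathbf 1_U(x+t\omega)\,\frac{dt}{|t|},
\]
where $\omega$ ranges over the unit vectors in one half of $\mathcal C$. Fix $\omega$, and apply \eqref{eq:line} to the intersection of $U$ with each line parallel to $\omega$. The lengths $\alpha$ of these intersections satisfy $\int_{\omega^\perp}\alpha=\vol(U)$. Since $U\subset B_{R+1}$, they also satisfy $\int_{\omega^\perp}\alpha^2\ge c\vol(U)^2$. Thus
\[
\mathcal E\ge c\vol(U)^2\log(1/\rho)-C\vol(U).
\]
Together with \eqref{eq:up}, this gives $\vol(U)\le CL/\log(1/\rho)$. \qed

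\subsection{Proof of Theorem \ref{thm:main}}
(i) Denote the set in the statement by $\mathcal B$. If the claim fails, there is a sequence of deployments along which $\vol(\mathcal B)\log(2+s_n)\to\infty$. Then $s_n\to\infty$, and so $n\to\infty$. Choose $L\to\infty$ so slowly that $L/\log s_n=o(\vol(\mathcal B))$. Remove from $B_R$ the null set $\{r(p)=0\}$ and the following sets.
\begin{enumerate}
\item[(a)] The exceptional set of Lemma \ref{lem:spread}(ii). Its volume is at most $Cs_n^{-1/8}$.
\item[(b)] For each $b$, the points $p$ such that $p^{(b)}$ lies in the set $E$ of Lemma \ref{lem:cover}, applied with $x_i=p_i^{(b)}$ and $\rho=\rho_n$. Their volume is at most $CL/\log s_n$.
\item[(c)] If $m=3$, the points at which the sum in \eqref{eq:pair} exceeds $\sqrt n$. Each summand has integral at most $C(\log n)/n$ over $B_R$. By Markov's inequality and $s_n\le n$, their volume is at most $C(\log n)/\sqrt n\le C/\log s_n$.
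\end{enumerate}
The removed volume is $o(\vol(\mathcal B))$. Far enough along the sequence, we can therefore choose a source $p\in\mathcal B$ that was not removed. By (a),
\[
|\delta|_{\rho_n}\le\|\delta\|/\rho_n\le Cs_n^{1/4-3/8}N_1(\delta)\le Cs_n^{-1/8}N_{\rho_n}(\delta).
\]
This gives the first condition in \eqref{eq:reg}. If $d_b(p)>\rho_n$, it also gives $\|\delta^{(b)}\|/d_b(p)\le Cs_n^{-1/8}N_{\rho_n}(\delta)$. If $d_b(p)\le\rho_n$, then (b) gives $\|\delta^{(b)}\|/d_b(p)\le L^{-1/2}N_{\rho_n}(\delta)$. So the second condition holds as well, and (c) gives \eqref{eq:pair}. The sequence is regular. By Proposition \ref{prop:step}, $D_n(p;\widehat p_n^{\rm TS})\to0$, which contradicts $p\in\mathcal B$.

(ii) Here constants also depend on the lower bound for $r(p)$. We have $d_{bi}\ge c(1+d_{bi})$, and therefore
\[
N_{\rho_n}(\delta)\ge N_1(\delta)\ge cN_0(\delta)\ge c\lambda_{\min}(F_n)^{1/2}\|\delta\| .
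\]
Moreover $|\delta|_{\rho_n}\le|\delta|_0\le C\|\delta\|$, and the sum in \eqref{eq:pair} is bounded. The sequence is regular, so Proposition \ref{prop:step} gives efficiency. Consistency follows from $F_n^{-1}\to0$.

In the unwrapped variant, Step 1 uses the data only through sines and cosines, so Proposition \ref{prop:init} is unchanged. Since $M^{-1}\to0$, the points $q_\theta$ with $\|\theta\|\le A$ eventually lie in the ball on which the branches are continuous. The residuals are then $\varepsilon_i-\Delta_i(\theta)$ as real numbers, and the proof of Proposition \ref{prop:step} applies. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
Put $\sigma=(n\log n)^{-1/2}$, and let $\alpha\in(0,1]$ be fixed below. For each sensor, let $U_i=\{p:0<d_{2i}(p)\le\alpha\sigma\}$, with the further condition $1\le z\le2$ if $m=3$. For large $n$, these sets are disjoint and lie in $B_R$. Each has volume $\pi\alpha^2\sigma^2$. On $U_i$, summation over the grid gives $\sum_{j\ne i}d_{2j}^{-2}\le Cn\log n$. If $m=3$, also $\sum_jd_{3j}^{-2}\le n$. Hence
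\begin{equation}\label{eq:split}
F_n=\cI_a\nabla f_i^a(\nabla f_i^a)^T+F',\qquad F'\succeq0,\qquad \tr F'\le C\sigma^{-2}.
\end{equation}

For $p\in U_i$, let $p'$ be its horizontal rotation about $p_i$ by an angle $\vartheta$. The velocity $v$ of this rotation satisfies $v^TF_nv\le\cI_a+C\alpha^2\le C$. By Lemma \ref{lem:tv}, we can fix $\vartheta\in(0,1)$, independently of $\alpha$ and $n$, so that the total variation distance between $\PP_p$ and $\PP_{p'}$ is at most $1/4$.

Suppose that the efficiency gap is at most $1/10$ at both $p$ and $p'$. Let $u$ and $\nu$ be horizontal unit vectors parallel and perpendicular to $(p-p_i)^{(2)}$. By \eqref{eq:split},
\[
\nu^TF_n(p)^{-1}\nu\le\alpha^2\sigma^2/\cI_a,\qquad u^TF_n(p)^{-1}u\ge\big(u^TF_n(p)u\big)^{-1}\ge c\sigma^2 .
\]
Consider the double wedge
\[
K(p)=\big\{q:\ |\nu^T(q-p_i)|<\tan(\vartheta/2)\,|u^T(q-p_i)|\big\}.
\]
Let $q$ have law $\cN(p,F_n(p)^{-1})$. The event $|u^T(q-p_i)|\le\sqrt\alpha\,\sigma$ has probability at most $C\sqrt\alpha$. The variable $\nu^T(q-p_i)$ is centered, so the event $|\nu^T(q-p_i)|\ge\tan(\vartheta/2)\sqrt\alpha\,\sigma$ has probability at most $C\alpha$. Fix $\alpha$ so small that these bounds sum to at most $0.1$.

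The set $K(p)$ is a union of two disjoint convex sets. Hence $\PP_p(\widehat p\in K(p))\ge0.7$, and likewise $\PP_{p'}(\widehat p\in K(p'))\ge0.7$. But $K(p)$ and $K(p')$ are disjoint, so the total variation distance is at least $0.4$. This is a contradiction.

Thus the gap exceeds $1/10$ at $p$ or at $p'$. Rotation preserves volume, so the gap exceeds $1/10$ on at least half of each $U_i$. The total volume is at least $n\pi\alpha^2\sigma^2/2=c/\log n$. \qed

\subsection{Proof of Lemma \ref{lem:kappa}}
At most $n/2$ sensors are unpaired, so there are at least $n/4$ pairs. The pairs are disjoint, so the average of $\cos(a_i-a_j)$ has variance at most $4/n$. With $u_i=(p_i-p)^{(2)}/d_{2i}$,
\[
\E\cos(a_i-a_j)=\kappa_a^2\big(1-\|u_i-u_j\|^2/2\big).
\]
The vector $u_i$ is the direction of
\[
v_i=\zeta_i-(1-\|\zeta_i\|)p^{(2)}=\frac{(p_i-p)^{(2)}}{1+\|p_i^{(2)}\|},
\]
and $\|v_i\|\ge c\min(1,d_{2i})$. Within a pair, $\|v_i-v_j\|\le(1+R)\|\zeta_i-\zeta_j\|\le C/\sqrt n$. Since $\|u_i-u_j\|\le2\|v_i-v_j\|/\|v_i\|$, we get
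\[
\|u_i-u_j\|^2\le C/n+C\min\{1,1/(nd_{2i}^2)\}.
\]
By \eqref{eq:pair}, the bias of the average is $O(n^{-1/2})$. Finally, $|\widehat\kappa-\kappa_a|\le|\widehat\kappa^2-\kappa_a^2|/\kappa_a$. \qed

\subsection{Proof of Corollary \ref{cor:field}}
Constants may depend on $\mu$ and $p$. By the law of large numbers, with probability tending to one, $s_n\asymp n$ and $N_1(\delta)^2\ge cn\|\delta\|^2$ for all $\delta$. Then $\rho_n\asymp n^{-1/4}$, and the first ratio in \eqref{eq:reg} is at most $Cn^{-1/4}$.

Let $M[t]$ be the part of $M(p)$ contributed by the sensors with $r_i(p)\ge t$. Integration in polar coordinates shows that, as $t\to0$,
\[
\E M[t]=n\pi\mu(p)\log(1/t)\,(I+o(1)),
\]
and that each entry has variance at most $Cn/t^2$. Take $t_n=n^{-1/2}(\log n)^{-1/4}$. The probability that $r(p)<t_n$ is at most $Cnt_n^2\to0$. Hence
\[
\frac{M(p)}{n\log n}\to\frac{\pi\mu(p)}2\,I\quad\text{in probability.}
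\]
Taking $t=n^{-1/4}$ instead shows that, with probability tending to one,
\[
N_{\rho_n}(\delta)^2\ge c\,\delta^TM[n^{-1/4}]\delta\ge c\,n\log n\,\|\delta\|^2\quad\text{for all }\delta .
\]
Together with $r(p)\ge t_n$, this bounds the second ratio in \eqref{eq:reg} by $C(\log n)^{-1/4}$.

Every sequence of deployments that obeys these two bounds is regular. By Proposition \ref{prop:step}, the efficiency gap, computed conditionally on the sensors, tends to zero in probability. The limit of $M(p)$ gives the result. \qed

\section*{Appendix B: Auxiliary results}
\setcounter{lem}{0}\renewcommand{\thelem}{B\arabic{lem}}

\begin{lem}\label{lem:spread}
(i) Let $p\in B_R$ and $\|\omega\|=1$. Let $\mathcal V$ be the plane spanned by $P=(1,p)$ and $(0,\omega)$. Then
\[
\dist(P_i,\mathcal V)\le\|(p_i-p)\wedge\omega\|\le(1+R)\dist(P_i,\mathcal V).
\]
(ii) Let $s_n\ge2^8$. For all sources $p\in B_R$ outside a set of volume at most $Cs_n^{-1/8}$, we have $N_1(\delta)\ge cs_n^{3/8}\|\delta\|$ for every $\delta$.
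\end{lem}

\begin{proof}
(i) The middle term is the distance from $p_i$ to the line $p+\R\omega$. Since $(1,q)\in\mathcal V$ for every $q$ on this line, the first inequality follows. The linear map $(t,x)\mapsto(x-tp)\wedge\omega$ vanishes on $\mathcal V$ and has operator norm at most $1+R$. This gives the second.

(ii) Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $H_n$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $Q$ be the orthogonal projection onto $\mathcal V$, so that $\sum_j\|Qv_j\|^2=2$. Then
\[
\sum_ih_i\dist(P_i,\mathcal V)^2=\sum_j\lambda_j(1-\|Qv_j\|^2)\ge s_n\big(2-\|Qv_1\|^2-\|Qv_2\|^2\big)\ge s_n\|Qv_3\|^2 .
\]
Moreover $\|Qv_3\|\ge|v_3^TP|/\|P\|$. Keep only the terms with $b=m$ in $N_1$, and use $1+d_{mi}\le(1+R)(1+\|p_i\|)$ and (i). This gives $N_1(\omega)^2\ge cs_n(v_3^TP)^2$.

It remains to bound the volume of $\{p\in B_R:|v_3^TP|\le t\}$ for $t=s_n^{-1/8}\le1/2$. Write $v_3=(\nu_0,\nu)$. If the set is not empty, then $1\le|\nu_0|+\|\nu\|\le1/2+(1+R)\|\nu\|$. So the set lies in a slab of width at most $4(1+R)t$.
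\end{proof}

\begin{lem}\label{lem:smooth}
Use the notation of the proof of Proposition \ref{prop:step}. There are absolute constants $c,C$ such that, if $A\gamma\le c$, then for $\|\theta\|\le A$,
\[
\max_j\|G_j(\theta)\|\le2\gamma,\qquad \sum_j\|G_j(\theta)\|^2\le C,\qquad \sum_j\|\nabla^2\Delta_j(\theta)\|^2\le C\gamma^2 .
\]
\end{lem}

\begin{proof}
By the definition of $\gamma$, we have $|M^{-1/2}\theta|_0\le\gamma\|\theta\|$. If $A\gamma\le1/2$, then $d_b(q_\theta)\ge d_b(p)/2$, so all the $\Delta_j$ are smooth. Let $u$ and $v$ be images of unit vectors under $M^{-1/2}$. Then $\|u^{(b)}\|/d_{bi}(q_\theta)\le2\gamma$, and the same holds for $v$.

Each angle has the local form $f=\im\log\Phi$. For an azimuth, $\Phi=(x_i-x)+\mathrm i(y_i-y)$. For an elevation, $\Phi=d_{2i}+\mathrm i(z_i-z)$. In both cases $|\partial_u\Phi/\Phi|\le2\gamma$ at $q_\theta$. Since $\partial_uf=\im(\partial_u\Phi/\Phi)$, the first bound follows. Next,
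\[
\partial_u\partial_vf=-\im\Big(\frac{\partial_u\Phi}{\Phi}\cdot\frac{\partial_v\Phi}{\Phi}\Big)+\im\frac{\partial_u\partial_v\Phi}{\Phi}.
\]
The first term has modulus at most $2\gamma(|\partial_uf|+|\partial_vf|)$. The second vanishes for an azimuth. For an elevation, $\partial_u\partial_v\Phi=d_{2i}\,\partial_uf_i^a\,\partial_vf_i^a$, so the second term has modulus at most $2\gamma|\partial_uf_i^a|$.

Put $T(\theta)^2=\sum_j\|G_j(\theta)\|^2$. We have shown that $\sum_j\|\nabla^2\Delta_j(\theta)\|^2\le C\gamma^2T(\theta)^2$. Integrating along rays from the origin gives $\max T\le\sqrt m+CA\gamma\max T$, where the maximum is over $\|\theta\|\le A$. For small $A\gamma$, this yields $\max T\le2\sqrt m$. The other two bounds follow.
\end{proof}

\begin{lem}\label{lem:tv}
Let $q(t)$, $0\le t\le1$, be a $C^1$ path on which $r(q(t))>0$. The total variation distance between $\PP_{q(0)}$ and $\PP_{q(1)}$ is at most
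\[
\frac12\int_0^1\big(\dot q(t)^TF_n(q(t))\,\dot q(t)\big)^{1/2}dt .
\]
\end{lem}

\begin{proof}
The noise densities have integrable derivatives. So the joint density of the data is a $C^1$ function of $t$ with values in $L^1$. The $L^1$ norm of its derivative is the expected modulus of the score in the direction $\dot q$. This is at most $(\dot q^TF_n\dot q)^{1/2}$, by the Cauchy--Schwarz inequality. Integrate over $t$.
\end{proof}

Lemma \ref{lem:tv} also shows that $D_n(p;\widehat p)$ is continuous in $p$ wherever $F_n(p)$ is nonsingular. The sets in Theorems \ref{thm:main} and \ref{thm:sharp} are therefore measurable.

\end{document}
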